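# Submodular Adaptive Seeding with Nearly Linearly Many Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

In adaptive seeding, a campaign spends part of its budget on a core set of users, waits for their friends to arrive at random, and spends the rest on the friends who arrived. Scalable algorithms are known for additive influence. For monotone submodular influence, the best published ratio is $(1-1/e)^2\approx0.3996$, and it relies on exhaustive enumeration.

We show that, for budgets above a constant, $O(N\log^3N)$ value queries give a $0.453$-approximation for every monotone submodular function and all arrival probabilities. Here $N$ is the number of edges leaving the core set. When every uncertain friend has a single neighbor in the core set, we obtain the ratio $1-e^{-35/48}-\varepsilon\approx0.5177$, and we show that $N^{2-\eta}$ queries cannot beat $1-e^{-35/48}$. For these instances, again with large budgets, we determine the best ratio achievable with $N^t$ queries for every non-integer $t>1$. It is the same with random arrivals as with certain ones.

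## 1 Introduction

Influence maximization [12] asks for a few users who can start a large cascade. A real campaign can often contact only a small *core set*, whose members tend to be less influential than their friends. Adaptive seeding [17] therefore works in two stages: it rewards core users for inviting their friends, and then rewards the best of the friends who show up.

**Scalability.** Horel and Singer [11] demonstrated large gains from this approach on Facebook data and designed algorithms that handle large graphs. Their guarantees require additive influence, which excludes overlapping audiences and hence the standard cascade models. Badanidiyuru et al. [1] handle all monotone submodular functions with ratio $(1-1/e)^2-\varepsilon$, but they enumerate blocks of nodes whose size grows with $1/\varepsilon$. One-stage problems have no such tension: nearly linearly many queries achieve the optimal ratio $1-1/e-\varepsilon$ [2]. This leads to the following question.

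<p align="center"><i>How well can one adaptively seed a submodular function while evaluating it about once per edge?</i></p>

**Warmup.** Suppose that all friends arrive, and that some core user has four friends who together have value $1$. This block costs $5$. Choosing that user's friends greedily guarantees value $1/4$ at cost $2$, value $7/16$ at cost $3$, or value $37/64$ at cost $4$. The best rate is $7/48$, which is $35/48$ of the optimal rate $1/5$. Four turns out to be the worst block size, which suggests the ratio $1-e^{-35/48}$.

Random arrivals break this argument in three places. A core user is paid before we know which block is available, and the comparison of rates does not survive averaging over realizations. Core users compete for the same uncertain friends. Finally, merely sampling from a partial solution costs queries, because its second-stage choices must be recomputed.

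**Main results.** Let $N$ be the number of edges between the core set and its neighbors, and let $k$ be the budget.

**Theorem 1.** *There is a constant $k_0$ and a randomized $0.453$-approximation algorithm for adaptive seeding with any monotone submodular function, any arrival probabilities and any budget $k\ge k_0$. It makes $O(N\log^3N)$ value queries.*

For large budgets, this improves on [1] in both ratio and query complexity.

Arrivals are *private* if every node whose arrival probability is below one has a single neighbor in the core set. This covers certain arrivals on arbitrary graphs. It also covers the variant in which each invitation succeeds independently (Section 2). For private arrivals we obtain the exact trade-off. Section 3 defines explicit constants $\rho_c$ with $\rho_1=35/48$ and $1-\rho_c=\Theta(1/c)$.

**Theorem 2.** *Fix an integer $c\ge1$ and $\varepsilon>0$. For monotone submodular functions, private arrivals and budgets $k\ge k_0(c,\varepsilon)$, there is a randomized $(1-e^{-\rho_c}-\varepsilon)$-approximation algorithm making $O_{c,\varepsilon}(N^c\log^3N)$ value queries.*

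**Theorem 3.** *Fix an integer $c\ge1$ and $\varepsilon,\eta>0$. There are arbitrarily large budgets for which no randomized algorithm making $O(N^{c+1-\eta})$ value queries is a $(1-e^{-\rho_c}+\varepsilon)$-approximation. This holds even if all friends arrive, neighborhoods are disjoint, and the second stage is solved optimally for free.*

Thus, for private arrivals and large budgets, the ratio $1-1/e-\varepsilon$ takes $N^{\Theta(1/\varepsilon)}$ queries. For unrestricted arrivals and large budgets, the best ratio with nearly linearly many queries lies between $0.453$ and $0.518$. We do not close that gap.

These are bounds on query complexity. The remaining computation is polynomial, but we do not claim that it is nearly linear. The hidden constants are exponential in a power of $1/\varepsilon$.

**Paper organization.** Section 2 defines the model. Section 3 solves the problem faced by a single core user. Section 4 combines these local solutions and proves Theorems 1 and 2. Section 5 gives the lower bound, and Section 6 discusses related work. The remaining proofs are in the appendix.

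## 2 Model

**The adaptive seeding model.** An instance has a core set $X$, a nonempty neighborhood $\mathcal N(v)$ for each $v\in X$, a probability $p_u\in(0,1]$ for each $u\in\mathcal N(X)$, and a budget $k$. The influence function $f:2^{\mathcal N(X)}\to\mathbb R_+$ is monotone and submodular, has $f(\emptyset)=0$, and is given by a value oracle. We write $f(T\mid C)=f(T\cup C)-f(C)$ and $N=\sum_v|\mathcal N(v)|$.

The realization $R$ contains each $u$ independently with probability $p_u$. A policy chooses $S\subseteq X$, observes $R\cap\mathcal N(S)$, and chooses $T\subseteq R\cap\mathcal N(S)$. The constraint $|S|+|T|\le k$ must always hold. OPT is the largest possible value of $\mathbb Ef(T)$.

An $\alpha$-approximation algorithm carries out both stages and achieves $\mathbb Ef(T)\ge\alpha\,\mathrm{OPT}$. We count its queries in both stages. We may assume that $\mathrm{OPT}>0$ and $k\le2N$.

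**Private arrivals.** Replace each node with $p_u=1$ by one copy per core neighbor, and evaluate $f$ on the underlying nodes. This preserves submodularity, $N$ and OPT. So under private arrivals we assume that the neighborhoods are disjoint. The same copying handles independent probabilities on edges.

**Two standard facts.** Let $T^{(q)}$ keep each element of $T$ independently with probability $q$. Every submodular $h$ with $h(\emptyset)=0$ satisfies [9]

$$\mathbb E\,h(T^{(q)})\ge q\,h(T).\tag{1}$$

Next, let $Y$ be a function of independent variables, and let $Y_i$ not depend on the $i$-th one. If $0\le Y-Y_i\le B$ and $\sum_i(Y-Y_i)\le Y$, the Efron–Stein inequality [4] gives

$$\operatorname{Var}Y\le B\,\mathbb EY.\tag{2}$$

**Conventions.** We fix $c$ and a small $\varepsilon$ with $1/\varepsilon$ an integer, and put $\gamma=\varepsilon^3$. Constants in sample and query counts may depend on $c$ and $\varepsilon$. Those in the error terms $O(\varepsilon)$ and $O(\gamma)$ are absolute. "With high probability" (w.h.p.) means with probability at least $1-N^{-5}$. Sample sizes are chosen large enough for the union bounds we take. Since $N\ge k_0/2$, we may take $N$ larger than any given constant.

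## 3 Local Optimization

Consider one core user, and rescale so that a unit of budget is worth one unit of influence. Let $g$ be a normalized monotone submodular function on her friends. The *surplus* of a set $D$ is $g(D)-|D|$. We call $D$ *self-paying* if its surplus is at least $1$, so that it also covers the cost of the core user.

### 3.1 A Known Realization

For $d\le c$ let $G_{c,d}(j)=\min(1,j/d)$. For $d>c$ let

$$G_{c,d}(j)=\begin{cases}j/d&j\le c-1,\\[2pt]1-\frac{d-c+1}{d}\left(1-\frac1{d-c+1}\right)^{j-c+1}&j\ge c-1.\end{cases}$$

This is the guarantee of partial enumeration followed by greedy selection [15]. Define

$$\rho_c=\min_{d\ge1}\max_{j\ge1}\frac{d+1}{j+1}\,G_{c,d}(j).$$

Given an integer $J\ge c$, a pair $(\beta,\lambda)$ with $0<\beta\le1\le\lambda$ is *admissible* if for every $d\ge1$ there is $1\le j\le\min(d,J)$ with

$$\beta(j+1)\le(\lambda d+1)\,G_{c,d}(j).$$

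**Lemma 1.** *The minimum defining $\rho_c$ is attained at some $d>c$, and $1-\rho_c=\Theta(1/c)$. The pair $(\rho_c,1)$ is admissible for some $J=J(c)$. For $c=1$ we have $\rho_1=35/48$ and may take $J=3$. In that case $(a(\sigma)/\sigma,\,1/\sigma)$ is admissible for every $\sigma\in(0,1]$, where*

$$a(\sigma)=\min\{\sigma,\ (9\sigma+26)/48\}.$$

The procedure $\mathrm{Enumerate}(g,Q)$ starts from every subset of $Q$ of size at most $c-1$ and extends it greedily within $Q$, up to size $J$. Among all the sets it meets, it returns one of largest surplus. It uses $O(|Q|^c)$ evaluations.

**Lemma 2.** *Let $(\beta,\lambda)$ be admissible, and let $s\ge0$ be the surplus found by $\mathrm{Enumerate}(g,Q)$. If $s<1$, then $\beta g(T)-\lambda|T|\le s$ for all $T\subseteq Q$.*

### 3.2 A Random Realization

Lemma 2 cannot simply be averaged, because it says nothing about realizations with $s\ge1$. The next proposition removes this obstacle. A *rule* of size $L$ is a randomized map $\pi$ that returns at most $L$ elements of its input set.

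**Proposition 1.** *Let $(\beta,\lambda)$ be admissible. Let $g$ be defined on a set $W$, with $g(u)\le B:=12/\gamma^3$ for all $u$. Let $R\subseteq W$ contain its elements independently with known probabilities, and put*

$$V(R)=\max_{T\subseteq R}\big(\beta g(T)-\lambda|T|\big).$$

*There is $L=L(c,\gamma)$ such that, with $O(|W|^c\log N)$ evaluations, we find a rule $\pi_0$ of size $L$ and one of two labels. W.h.p. the label is correct:*

- ***abundant:*** *on input $R^{(\gamma)}$, the expected surplus of $\pi_0$ is at least $1-\gamma$;*
- ***scarce:*** *on input $R$, the expected surplus of $\pi_0$ is at least $\mathbb EV(R)-\gamma$.*

*One execution of $\pi_0$ uses $O(|W|^c)$ evaluations.*

The proof is in Appendix A. A branching search either attains $V(R)$ or finds many disjoint self-paying sets. If the second outcome is rare, we are in the scarce case. Otherwise, reverse hypercontractivity shows that almost every thinned realization can be randomly perturbed into one on which the search finds many such sets. One of those sets is then likely to be present in the thinned realization itself.

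## 4 Algorithms

One algorithm proves both upper bounds. It has $(1-3\varepsilon)/\gamma$ rounds, and round $r$ uses parameters $\sigma_r$ and $a_r$. There are two modes.

- In *private mode*, $\sigma_r=1$ and $a_r=\rho_c$.
- In *general mode*, $c=1$, $a_r=a(\sigma_r)$ and $\sigma_{r+1}=\sigma_r+\gamma a_r$. We start from $\sigma_1=\frac{2}{3e}(35/32)^{16/3}=0.3955\ldots$

The solution of $\sigma'=a(\sigma)$ started at $\sigma_1$ reaches $2/3$ at time $1-\frac{16}3\ln\frac{35}{32}$, and reaches $1$ at time $1$. Since $a$ is increasing and Lipschitz, the iterates of general mode lie below this solution and within $O(\gamma)$ of it. Hence $\sigma_r\le1$, also after the last round, and

$$\gamma\sum_ra_r\ge\begin{cases}\rho_c-O(\varepsilon)&\text{in private mode,}\\1-\sigma_1-O(\varepsilon)&\text{in general mode.}\end{cases}\tag{3}$$

In both modes $(a_r/\sigma_r,1/\sigma_r)$ is admissible.

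### 4.1 The Virtual Solution

The algorithm takes a sequence of *steps*. Step $i$ defines a *real* random set $P_i$ and a *virtual* random set $\hat P_i$, and books a cost. Given the execution, the sets of different steps are independent. Virtual sets can be sampled without queries.

Let $C$ be the union of the virtual sets so far, and let $F=\mathbb Ef(C)$. Let $S_0$ be the set of core users *opened* so far. There are four kinds of steps.

| Step | Real set | Virtual set | Cost |
|---|---|---|---|
| anchor $u$ | $\emptyset$ | $\{u\}$ | $0$ |
| singleton $(u,x)$ | $\{u\}$ with probability $x$ | the same | $x$ |
| opening of $v$ | output of a rule $\pi$ | proxy of $\pi$ | $\kappa$ |
| lottery for $v$ | output of $\pi$ with probability $\gamma$ | proxy with probability $\gamma$ | $\gamma\kappa$ |

With the remaining probability a set is empty. An opening adds $v$ to $S_0$, and a lottery does not. The rule, its proxy and $\kappa$ are defined below.

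**Estimating marginals.** A marginal $f(u\mid C)$ can have very large variance. Anchors remove this problem. Let $A\subseteq C$ be the set of anchors.

The procedure $\mathrm{Test}(u)$ computes $\omega=f(u\mid A)$. Since $0\le f(u\mid C)\le\omega$, a sample of size $O(\log N)$ gives w.h.p. an estimate $\hat m$ within $\gamma^2\omega$ of $\mathbb Ef(u\mid C)$. If $\hat m\le\gamma\omega$, the procedure makes $u$ an anchor and returns $m_u=0$. Otherwise it returns $m_u=(1-\gamma)\hat m$. Immediately after the test,

$$m_u\le\mathbb Ef(u\mid C)\le(1+3\gamma)m_u,\qquad f(u\mid C)\le2m_u/\gamma\ \text{ always}.\tag{4}$$

The upper bounds persist as $C$ grows.

**Offers.** Let $\mu>0$ be the current price of a unit of budget, and write $\sigma=\sigma_r$ and $a=a_r$. For $v\notin S_0$ let $W_v=\mathcal N(v)\setminus\mathcal N(S_0)$. Let $R_v$ contain each $u\in W_v$ independently with probability $\sigma p_u$.

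We test every node of $W_v$. Let $H$ be the set of *heavy* nodes, those with $m_u\ge6\mu/\gamma^2$, and let $W=W_v\setminus H$. The *offer* of $v$ is the following labeled rule $\pi$.

1. If $\sum_{u\in H}\sigma p_u\ge\gamma$, the offer is abundant. The rule takes one heavy node from $R_v^{(\gamma)}$, if there is one.
2. Otherwise, let $g(T)$ be the average of $f(T\mid C)/\mu$ over $O(\log N)$ fresh samples of $C$, which we store. By (4), $g(u)\le B$ on $W$. Apply Proposition 1 to $R_v\cap W$ with $(\beta,\lambda)=(a/\sigma,1/\sigma)$, obtaining $\pi_0$ and a label.
   - If the label is abundant, then $\pi=\pi_0$.
   - If it is scarce, then $\pi$ takes one heavy node from $R_v$ if there is one, and returns $\pi_0(R_v\cap W)$ if not.

After an offer is accepted, we run $\pi_0$ on $M=O(\log N)$ fresh inputs and store the outputs in a *pool*. The *proxy* of $\pi$ behaves like $\pi$, except that it replaces the output of $\pi_0$ by a uniformly random member of the pool. In case 1 the proxy is $\pi$ itself.

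For the analysis, let $S^*$ and $T^*$ be the choices of an optimal policy on a realization independent of everything else. Assign each node of $\mathcal N(S^*)$ to one of its neighbors in $S^*$, and let $T_v^*$ be the part of $T^*$ assigned to $v$. With $C$ taken after the tests of $W_v$, put

$$b_v=\mathbb Ef(T_v^*\cap W_v\mid C),\qquad d_v=\mathbb E|T_v^*\cap W_v|.$$

**Lemma 3.** *An offer, its pool, and numbers $\Gamma$ and $\kappa$ can be computed with $O(|\mathcal N(v)|^c\log^2N)$ queries so that the following hold w.h.p.*

1. *We have $1+\mathbb E|\pi|\le\kappa\le L+2$.*
2. *Counting from before the tests, an opening raises $F$ by at least $\Gamma$, and a lottery by at least $\gamma\Gamma$.*
3. *An abundant offer has $\Gamma\ge(1-O(\gamma))\mu\kappa$.*
4. *A scarce offer of $v\in S^*$ has $\Gamma-\mu\kappa\ge(1-O(\gamma))\,a\,b_v-(1+O(\gamma))\,\mu(1+d_v)$.*

### 4.2 The Main Loop

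The price rises when spending runs ahead of schedule. Let $U$ be a guess for OPT, and define

$$w_r=\prod_{i\ge r}(1+\gamma a_i)^{-1},\qquad\psi(y)=\frac{\varepsilon U}k+\frac{U\max(y,0)}{(\varepsilon k)^2}.$$

During round $r$, let $y$ be the total booked cost minus $(r-1)\gamma k$. The current price is $\mu=\psi(y)/w_r$. The run *aborts* as soon as $y>\varepsilon k$. Since $1/e\le w_r\le1$, every price used is at most $\mu_{\max}=6U/(\varepsilon k)$.

> **Algorithm 1** (one run, with guess $U$)
>
> Start with no steps and $S_0=\emptyset$. For $r=1,\dots,(1-3\varepsilon)/\gamma$:
>
> 1. For each $v\notin S_0$ in turn, compute its offer at the current price.
>    - If it is abundant, open $v$.
>    - If it is scarce and $\Gamma\ge\mu\kappa$, open $v$ in general mode, and add a lottery for $v$ in private mode.
> 2. For each $u\in\mathcal N(S_0)$ in turn, run $\mathrm{Test}(u)$. If $m_u\ge\mu$, add the singleton $(u,\gamma a_rp_u)$.

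An opening uses only part of the arrival probability of each new neighbor. The rest is released gradually through singletons.

**Proposition 2.** *W.h.p., a run books cost at most $(1-\varepsilon)k$ and ends with*

$$F\ge\begin{cases}U/2-O(\varepsilon)(U+\mathrm{OPT})&\text{if it aborts,}\\\big(1-e^{-\gamma\sum_ra_r}\big)\mathrm{OPT}-O(\varepsilon)(U+\mathrm{OPT})&\text{otherwise.}\end{cases}$$

### 4.3 From Virtual to Feasible Solutions

Let $F^{\rm real}=\mathbb Ef(\bigcup_iP_i)$. Later steps are chosen with knowledge of earlier pools, so $F$ might overstate $F^{\rm real}$. It does not do so by much, because an outcome of all the real sets can be described in about $k\log N$ bits. The next two statements apply whether or not the run aborts.

**Proposition 3.** *W.h.p., $F^{\rm real}\ge(1-2\gamma)F-2\varepsilon U$.*

**Proposition 4.** *For $k\ge k_0(c,\varepsilon)$, a run w.h.p. yields a feasible policy of value at least $(1-\varepsilon)F^{\rm real}$. Executing this policy takes $O(N^c\log N)$ queries.*

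Lemma 3 and Propositions 2–4 are proved in Appendix B.

*Proof of Theorems 1 and 2.* Let $U_0=\max_up_uf(u)$, so that $U_0\le\mathrm{OPT}\le NU_0$. Run Algorithm 1 with $U=U_0,2U_0,4U_0,\dots$ and use the first run that does not abort.

By Propositions 3 and 4, every run has $F\le2\,\mathrm{OPT}+3\varepsilon U$. By Proposition 2, a run can therefore abort only if $U=O(\mathrm{OPT})$. So w.h.p. there are $O(\log N)$ runs, and the last one has $U=O(\mathrm{OPT})$. If this number of runs is exceeded, we select nothing.

The resulting policy has value at least $(1-e^{-\gamma\sum_ra_r}-O(\varepsilon))\mathrm{OPT}$, where the error term absorbs the failure probability. Each run makes $O(\log^2N\sum_v|\mathcal N(v)|^c)=O(N^c\log^2N)$ queries.

Now apply (3). Private mode gives Theorem 2 after rescaling $\varepsilon$. General mode with a small fixed $\varepsilon$ gives Theorem 1, because $1-e^{\sigma_1-1}>0.4536$. ∎

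## 5 Lower Bounds

We use the hard functions of Nemhauser and Wolsey [15], in a convenient form, at two levels. One level hides the good core users, and the other hides their good friends.

For $d>c$ put $q=c-1$ and $t=1-1/(d-q)$. For integers $0\le x\le d$ and $z\ge0$, define $\varphi_{c,d}$ by

$$d\,\big(1-\varphi_{c,d}(x,z)\big)=\begin{cases}d-x-z&x+z\le q,\\(d-q)\,t^{x+z-q}&x\le q\le x+z,\\(d-x)\,t^z&x\ge q.\end{cases}$$

**Lemma 4.** *For any set $D$ with $|D|\le d$, the function $T\mapsto\varphi_{c,d}(|T\cap D|,|T\setminus D|)$ is monotone and submodular. Moreover, $\varphi_{c,d}(x,0)=x/d$ and $\varphi_{c,d}(x,z)\ge G_{c,d}(x+z)$, with equality when $x\le c$.*

Let $d$ attain $\rho_c$. Fix a small $\delta>0$, a large integer $c'$, and a much larger integer $s$. The budget is $k=s(d+1)$. There are $m$ core users, each with $n$ friends of her own, and all probabilities equal one.

Choose a uniformly random set $X^*$ of $s$ core users. For $v\in X^*$, let $D_v$ be a uniformly random set of $d$ friends of $v$. For other $v$, let $D_v=\emptyset$. Given $T$, write $T_v=T\cap\mathcal N(v)$. Let $I\subseteq X$ contain each $v$ independently with probability

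$$y_v(T)=\min\{1-\delta,\ \varphi_{c,d}(|T_v\cap D_v|,|T_v\setminus D_v|)\},$$

and set

$$f(T)=\min\{1-\delta,\ \mathbb E\,\varphi_{c',s}(|I\cap X^*|,|I\setminus X^*|)\}.$$

Large queries are saturated, and small ones rarely contain enough hidden nodes to reveal anything. Appendix C turns this into a proof of Theorem 3.

## 6 Related Work

Seeman and Singer [17] introduced adaptive seeding and gave a constant ratio for triggering models. Horel and Singer [11] developed scalable methods for additive influence. The ratio $(1-1/e)^2$ of Badanidiyuru et al. [1] is, to our knowledge, the best published for general submodular functions. They also obtain $1-1/e-\varepsilon$ for certain arrivals by enumerating blocks of size $1/\varepsilon$. Theorem 3 shows that this exponent has the right order. Our rules follow their idea of locally adaptive policies. Non-unit costs are studied in [16, 7]. For one-stage influence maximization, fast algorithms were given by Borgs et al. [3], and Seddighin [18] and Zhang [19] recently removed the dependence on the budget.

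Several of our tools come from earlier work. Partial enumeration and its matching hard functions are due to Nemhauser and Wolsey [15]. In their one-stage problem, the benefit of enumeration vanishes as the budget grows. Here it persists, because the relevant blocks have constant size. The main loop descends from continuous greedy [6] and its threshold version [2], and the weights $w_r$ follow Feldman's distorted objective [10]. Inequality (5) is a case of reverse hypercontractivity [5, 14]. Its use here is an algorithmic counterpart of the van den Berg–Kesten inequality [13]. Proposition 3 is in the spirit of description-length arguments in adaptive data analysis [8].

## Appendix A: Local Optimization Proofs

*Proof of Lemma 1.* For $d\le c$ the inner maximum is $1$, attained at $j=d$. For $d>c$ write $G=G_{c,d}$, $q=c-1$ and $t=1-1/(d-q)$. The increments $G(j+1)-G(j)=t^{\max(j-q,0)}/d$ are nonincreasing. Also,

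$$G(d+1)-G(d)\le\frac1{ed}\le\frac{1-1/e}{d+1}\le\frac{G(d)}{d+1}.$$

So the inner maximum is attained at some $j\le d$. For $d=c+1$ it is less than $1$, because $G(j)\le j/d$ and $G(d)<1$. Hence $\rho_c<1$.

Choose $j_0$ with $j_0/(j_0+1)>\rho_c$. As $d\to\infty$ we have $(d+1)G(j_0)\to j_0$. Thus $j_0$ gives a ratio bounded away from $\rho_c$ from above for all $d$ beyond some $d_0\ge j_0$. It follows that the minimum is attained, and that $(\rho_c,1)$ is admissible with $J=\max(c,d_0)$.

Taking $j=\min(c,d)$ shows that $\rho_c\ge c/(c+1)$. For the converse, let $c\ge2$ and $d=c^2$. For $j\le2c$ the ratio is at most $(1+c^{-2})\frac{2c}{2c+1}$. Since $1-t^i\ge i/(2c^2)$ for $i\le c$,

$$d\,G(2c)=2c-\sum_{i=0}^c(1-t^i)\le2c-\tfrac14.$$

By concavity, the ratio for $j\ge2c$ is at most $(1+c^{-2})(1-\frac1{8c})$. So $1-\rho_c=\Theta(1/c)$.

Now let $c=1$ and $\theta_d=\max_{j\le\min(d,3)}G_{1,d}(j)/(j+1)$. Direct calculation gives

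$$\theta_1=\tfrac12,\qquad\theta_2=\tfrac14,\qquad\theta_3=\tfrac5{27},\qquad\theta_4=\tfrac7{48},$$

and $j=4$ does not improve on $\theta_4$. For $d\ge5$, the choice $j=3$ gives

$$(d+1)\theta_d\ge\tfrac14(3-2d^{-2}+d^{-3})\ge0.73>35/48.$$

Hence $\rho_1=35/48$.

Admissibility of $(a(\sigma)/\sigma,1/\sigma)$ amounts to $a(\sigma)\le(d+\sigma)\theta_d$ for all $d$. By linearity it suffices to check $\sigma=0,\frac23,1$, where $a=0,\frac23,\frac{35}{48}$. The first and last cases are immediate. At $\sigma=\frac23$ the right side equals $\frac56,\frac23,\frac{55}{81}$ for $d=1,2,3$. For $d\ge4$ it is at least $\frac{14}{15}\cdot\frac{35}{48}>\frac23$. ∎

*Proof of Lemma 2.* Let $|T|=d\ge1$, and take $j$ from the definition of admissibility. We claim that Enumerate meets a set of size at most $j$ and value at least $G_{c,d}(j)g(T)$.

If $j\le c-1$, the best $j$-subset of $T$ is such a set. Otherwise, start from the best $(c-1)$-subset of $T$, which has value at least $\frac{c-1}dg(T)$. At most $d-c+1$ elements of $T$ are missing from the current set. So each greedy step closes at least a $1/(d-c+1)$ fraction of the gap to $g(T)$, which proves the claim.

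Therefore $G_{c,d}(j)g(T)\le s+j$, and

$$\beta g(T)\le(\lambda d+1)\frac{s+j}{1+j}\le\lambda d+s.$$

The last inequality is equivalent to $(1-s)(\lambda d-j)\ge0$. ∎

*Proof of Proposition 1.* For an integer $h$, put

$$L=hJ,\qquad\delta=\Big(\frac{\gamma}{5LB}\Big)^2,\qquad\zeta=e^{-h(\gamma/2)^J}.$$

Choose $h$ so large that $\sqrt{2\zeta}/\delta\le\gamma/2$. This is possible because $1/\delta$ is quadratic in $h$.

**The search.** Given $R$, we build a tree with at most $h$ levels. Its nodes are pairs $(Z,Q)$, and its root is $(\emptyset,R)$. At a node we compute $D=\mathrm{Enumerate}(g(\cdot\mid Z),Q)$ and record the *candidate* $Z\cup D$. The node is *rich* if $g(D\mid Z)-|D|\ge1$. In that case $D$ is self-paying, by submodularity. A rich node above the last level has a child $(Z\cup Y,Q\setminus D)$ for every $Y\subseteq D$.

The tree has constant size, and candidates have size at most $L$. Let $\mathcal E$ be the event that some node on level $h$ is rich. On $\mathcal E$, the search finds $h$ disjoint self-paying subsets of $R$, each of size at most $J$.

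Suppose that $\mathcal E$ fails, and let $T$ attain $V(R)$. Follow the children with $Y=T\cap D$. This maintains $Z\subseteq T\subseteq Z\cup Q$ and ends at a node that is not rich. By Lemma 2, the candidate there has surplus at least

$$g(Z)-|Z|+\beta g(T\setminus Z\mid Z)-\lambda|T\setminus Z|\ \ge\ V(R).$$

In particular, $V(R)\le LB$ outside $\mathcal E$.

With $O(\log N)$ samples of $R$, we w.h.p. certify either that $\Pr[\mathcal E]\le2\delta$ or that $\Pr[\mathcal E]\ge\delta$.

**Scarce case: $\Pr[\mathcal E]\le2\delta$.** Let $\pi_0$ return the candidate of largest surplus. That surplus is always nonnegative, so it suffices to prove $\mathbb E[V\mathbf 1_{\mathcal E}]\le\gamma$.

Let $T$ attain $V(R)$. The difference $V(R)-V(R\setminus u)$ vanishes for $u\notin T$. For $u\in T$ it lies between $0$ and $\beta g(u\mid T\setminus u)-\lambda$. So these differences are at most $B$ and sum to at most $V(R)$. By (2), $\operatorname{Var}V\le B\,\mathbb EV$.

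The median of $V$ is at most $LB$, and the mean is within one standard deviation of the median. Hence $\mathbb EV\le3LB$ and $\mathbb EV^2\le12(LB)^2$. Cauchy–Schwarz gives $\mathbb E[V\mathbf 1_{\mathcal E}]\le\sqrt{24\delta}\,LB\le\gamma$.

**Abundant case: $\Pr[\mathcal E]\ge\delta$.** Obtain $R'$ from $R$ by resampling each coordinate independently with probability $1/2$. All nonnegative functions $\phi,\xi$ satisfy

$$\mathbb E\big[\phi(R)^2\xi(R')^2\big]\ge(\mathbb E\phi)^2(\mathbb E\xi)^2.\tag{5}$$

For one coordinate, normalize both means to $1$. The left side is then

$$\tfrac12\mathbb E[\phi^2\xi^2]+\tfrac12\mathbb E\phi^2\,\mathbb E\xi^2\ \ge\ \tfrac12\big(1+2\operatorname{Cov}(\phi,\xi)\big)+\tfrac12\big(1+\operatorname{Var}\phi+\operatorname{Var}\xi\big)\ \ge\ 1.$$

For more coordinates, condition on the first coordinate of $R$ and of $R'$, apply induction, and then apply the one-coordinate case.

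Let $R''=(R')^{(\gamma)}$, which has the law of $R^{(\gamma)}$. Call $(R,R'')$ a *success* if the search on $R$ finds a self-paying set contained in $R''$. Given $R$, its elements lie in $R''$ independently, each with probability at least $\gamma/2$. So the probability of $\mathcal E$ without success is at most $\zeta$.

Let $\mathcal B$ be the set of values of $R''$ for which $\Pr[\text{success}\mid R'']<\zeta$. Then $\Pr[\mathcal E,\ R''\in\mathcal B]\le2\zeta$. Apply (5) with $\phi=\mathbf 1_{\mathcal E}$ and $\xi(R')=\Pr[R''\in\mathcal B\mid R']\le1$. This gives

$$\delta^2\Pr[R''\in\mathcal B]^2\le2\zeta,$$

so $\Pr[R''\in\mathcal B]\le\gamma/2$.

On input $R''$, the rule $\pi_0$ draws $\lceil\zeta^{-1}\ln(2/\gamma)\rceil$ samples of $R$ from its conditional law, which is a known product law. It runs the search on each sample. It returns a self-paying subset of $R''$ if one is found, and $\emptyset$ otherwise. It finds one with probability at least $1-\gamma$. ∎

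## Appendix B: Algorithms Proofs

*Proof of Lemma 3.* Rescale so that $\mu=1$. Selecting a heavy node $u$ raises $F$, counted from before the tests, by at least $m_u$. This follows from (4) and submodularity. The claim for lotteries follows from the claim for openings, because tests never decrease $F$.

In case 1, a heavy node is available with probability at least $1-e^{-\gamma^2}\ge\gamma^2/2$. So we can take $\Gamma=3$ and $\kappa=2$.

In case 2, $f(T\mid C)\le B|T|$ always holds for $T\subseteq W$. By Hoeffding's inequality, samples of size $O(\log N)$ ensure the following w.h.p.

- $|g(T)-\mathbb Ef(T\mid C)|\le\gamma$ for all $T\subseteq W$ with $|T|\le L$.
- $\mathbb Eg(T_v^*\cap W)\ge\mathbb Ef(T_v^*\cap W\mid C)-\gamma d_v$, when $v\in S^*$. Here each sample of $C$ contributes a number in $[0,Bd_v]$.
- We obtain estimates $\hat g$ and $\hat\ell$ within $\gamma$ of $\mathbb Eg(\pi_0)$ and $\mathbb E|\pi_0|$.
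- The average of $g$ over the pool is within $\gamma$ of $\mathbb Eg(\pi_0)$.

One evaluation of $g$ costs $O(\log N)$ queries, which gives the query bound. A random member of the pool has expected marginal value at least $\hat g-3\gamma$.

For an abundant offer, take $\Gamma=\hat g-3\gamma$ and $\kappa=1+\hat\ell+\gamma$. Proposition 1 gives $\Gamma\ge\kappa-7\gamma$.

For a scarce offer, let $q=\Pr[R_v\cap H=\emptyset]\ge1-\gamma$. Each heavy $u$ is selected with probability at least $q\sigma p_u$. So parts 1 and 2 hold with

$$\Gamma=q\Big(\sum_{u\in H}\sigma p_um_u+\hat g\Big)-3\gamma,\qquad\kappa=2-q+q(\hat\ell+\gamma).$$

Proposition 1 gives

$$\Gamma-\kappa\ge q\Big(\sum_{u\in H}\sigma p_um_u+\mathbb EV\Big)-1-O(\gamma).$$

The set $(T_v^*\cap W)^{(\sigma)}$ can be coupled to lie inside $R_v$. By (1), and since $\sigma\beta=a$ and $\sigma\lambda=1$,

$$\mathbb EV\ge a\,\mathbb Eg(T_v^*\cap W)-d_v.$$

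Finally, $a\le\sigma$, and subadditivity and (4) give

$$b_v\le\mathbb Ef(T_v^*\cap W\mid C)+(1+3\gamma)\sum_{u\in H}p_um_u.$$

Together these prove part 4. ∎

*Proof of Proposition 2.* For large $k$, each step costs at most $L+2\le\gamma k$. The total is therefore at most $(1-3\varepsilon)k+\varepsilon k+\gamma k\le(1-\varepsilon)k$.

**One round.** Consider a completed round $r$. Let $F_r$ and $\bar\mu$ be the value and the price at its end. Prices do not decrease within a round. Let $\Pi_r$ be the sum, over its steps, of price times cost.

Every opening gains at least $1-O(\gamma)$ times its price times its cost. Every lottery or singleton gains at least its price times its cost. We now bound the excess gain of the lotteries and singletons.

Call $v\in S^*$ *waiting* if it is not in $S_0$ after line 1. Its offer was scarce, and it either became a lottery or had $\Gamma<\mu\kappa$. In both cases its excess gain is at least $\gamma(\Gamma-\mu\kappa)$, which Lemma 3 bounds.

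Let $\mathcal U$ consist of the nodes of $\mathcal N(S^*)$, except those that are assigned to a waiting $v$ and lie in $W_v$. All of $\mathcal U$ is in $\mathcal N(S_0)$ at line 2. For $u\in\mathcal U$ put $x_u=\Pr[u\in T^*]\le p_u$. The excess gain at $u$ is at least

$$\gamma a_rp_u\max(m_u-\mu,0)\ge\gamma x_u(a_rm_u-\bar\mu).$$

Let $C$ be the virtual solution at the end of the round. Submodularity and (4) give

$$\sum_{v\text{ waiting}}b_v+(1+3\gamma)\sum_{u\in\mathcal U}x_um_u\ge\mathbb Ef(T^*\mid C)\ge\mathrm{OPT}-F_r.$$

Feasibility of the optimal policy gives $\sum_{v\text{ waiting}}(1+d_v)+\sum_{u\in\mathcal U}x_u\le k$. Adding up,

$$F_r-F_{r-1}\ge\gamma a_r(\mathrm{OPT}-F_r)+\Pi_r-\gamma\bar\mu k-O(\gamma)\big(\Pi_r+\gamma\bar\mu k+\gamma\,\mathrm{OPT}\big).\tag{6}$$

**Summing the rounds.** Multiply (6) by $w_r$ and sum, using $w_{r+1}=(1+\gamma a_r)w_r$. The error terms total $O(\gamma)(\mu_{\max}k+\mathrm{OPT})=O(\varepsilon)(U+\mathrm{OPT})$.

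Let $\Psi(y)=\int_0^y\psi$. A step of cost $x$ raises $y$ by $x$ and contributes $x\psi(y)$ to $w_r\Pi_r$. The end of a round lowers $y$ by $\gamma k$ and contributes $-w_r\gamma\bar\mu k=-\gamma k\psi(y)$. So these terms form a Riemann sum along the path of $y$.

That path has length at most $2k$ and moves by at most $\gamma k$ at a time. The function $\psi$ is $U/(\varepsilon k)^2$-Lipschitz. Hence the sum is within $2\varepsilon U$ of $\Psi(y)$, and after round $r$,

$$w_{r+1}F_r\ge(w_{r+1}-w_1)\mathrm{OPT}+\Psi(y)-O(\varepsilon)(U+\mathrm{OPT}).$$

If the run completes, the last weight is $1$. Also $w_1\le e^{-\gamma\sum_ra_r}+O(\gamma)$ and $\Psi(y)\ge\Psi(-k)=-\varepsilon U$, which gives the claim.

If the run aborts, we add the gains of the incomplete round, which are at least $1-O(\gamma)$ times price times cost. They continue the Riemann sum up to some $y>\varepsilon k$, where $\Psi(y)\ge U/2$. ∎

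*Proof of Proposition 3.* Given the execution, define the hybrids

$$Y_i=\bigcup_{j\le i}\hat P_j\ \cup\ \bigcup_{j>i}P_j.$$

Then $F-F^{\rm real}=\sum_i(\mathbb Ef(Y_i)-\mathbb Ef(Y_{i-1}))$. Let $C_{<i}$ be the virtual solution before step $i$.

Singletons and rules without a pool contribute zero. An anchor $u$ contributes at most $\mathbb Ef(u\mid C_{<i})\le2\gamma\omega$. The numbers $\omega$ of the anchors telescope to $f(A)\le F$. So anchors contribute at most $2\gamma F$ in total.

It remains to treat the steps with a pool, of which there are at most $k/\gamma$. Fix, *before the run*, a set $\chi$ of pairs $(j,u)$, each consisting of a step index and a node. Let $\chi_{>i}$ be the set of its nodes with index above $i$. Let $q_i$ be the probability that step $i$ uses its rule $\pi_0$. Define

$$h_i^\chi(T)=\mathbb Ef(T\mid C_{<i}\cup\chi_{>i}),\qquad\Delta(\chi)=\sum_i\frac{q_i}M\sum_{T\in\text{pool }i}\Big(h_i^\chi(T)-\mathbb Eh_i^\chi(\pi_0)\Big).$$

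The quantities $q_i$, $h_i^\chi$ and $\pi_0$ are determined before pool $i$ is drawn. By (4), $h_i^\chi$ lies in $[0,LB\mu_{\max}]$ on the outputs of $\pi_0$. So $\Delta(\chi)$ is a sum of at most $kM/\gamma$ martingale differences, each of magnitude at most $LB\mu_{\max}/M$. Azuma's inequality gives

$$\Pr\big[\Delta(\chi)>\varepsilon U(1+|\chi|/k)\big]\le\exp\Big(-\frac{\varepsilon^4\gamma M\,(k+|\chi|)}{72L^2B^2}\Big).$$

There are $O(N/\gamma)$ steps, so there are at most $N^{3\ell}$ sets $\chi$ of size $\ell$. For a suitable $M=O(\log N)$, w.h.p. $\Delta(\chi)\le\varepsilon U(1+|\chi|/k)$ holds for all $\chi$ simultaneously.

The total contribution of the steps with a pool is exactly $\mathbb E\Delta(\chi)$ for the random set $\chi=\{(j,u):u\in P_j\}$. The booked cost bounds $\mathbb E|\chi|$ by $k$. So this contribution is at most $2\varepsilon U$. ∎

*Proof of Proposition 4.* We first build a policy that respects the budget in expectation. It seeds all of $S_0$.

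**Lotteries.** These occur only in private mode, where neighborhoods are disjoint.

Suppose that $v\notin S_0$ at the end of the run. It has at most $1/\gamma$ lotteries, and we make them mutually exclusive. Each is chosen with probability $\gamma$. If one is chosen, we seed $v$ and apply its rule to $R\cap\mathcal N(v)$. By subadditivity of the marginal value given all other sets, this does not lower the expected influence.

If $v\in S_0$, we replace each of its lotteries by $\pi(R_v)^{(\gamma)}$. By (1), this does not lower the expected influence either. Neither change pushes the expected cost above the booked cost.

**Tickets.** Give each remaining step an independent *ticket* for each node $u$ that it may select. The ticket is present with the following probability:

- $\gamma a_rp_u$ for a singleton;
- $\gamma\sigma_rp_u$ for an abundant opening;
- $\sigma_rp_u$ for a scarce opening;
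- $\gamma p_u$ for a replaced lottery.

Each step can generate its real set from its own tickets, selecting only nodes whose ticket is present. For a replaced lottery, regard the tickets as $R_v^{(\gamma)}$, sample $R_v$ conditionally on them, and intersect $\pi(R_v)$ with the tickets.

The ticket probabilities of a node $u$ sum to at most $p_u$. In general mode, $u$ takes part in just one opening, the one that brings it into $\mathcal N(S_0)$. If this happens in round $r$, the sum is at most $(\sigma_r+\gamma\sum_{i\ge r}a_i)p_u\le p_u$. In private mode, the opening uses $\gamma p_u$, and each round uses at most a further $\gamma p_u$.

We can therefore couple the tickets with $R$ so that a ticket for $u$ is present only if $u$ arrives. After seeing the arrivals, the policy samples the tickets conditionally and executes each rule once. This takes $O(N^c\log N)$ queries.

**The hard budget.** The selected set is now a union of independent pieces $Q_i$, with expected influence $\Phi\ge F^{\rm real}$. Each piece costs at most $L+1$, including any core user it seeds. The expected total cost is at most $(1-\varepsilon)k$.

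Let $\mathcal O$ be the event that the total cost exceeds $k$. On $\mathcal O$ we select nothing in the second stage. If the first stage alone would exceed $k$, we also seed nothing. By Chebyshev's inequality, $\mathcal O$ has probability at most $\tau=O(L/(\varepsilon^2k))$, even conditionally on any one piece.

Call $Q_i$ *large* if $f(Q_i)>2\Phi$. By Markov's inequality, with probability at least $1/2$ no piece is large. Considering the disjoint events that $Q_i$ is the only large piece gives

$$\sum_i\mathbb E\big[f(Q_i)\mathbf 1\{Q_i\text{ large}\}\big]\le2\Phi.$$

Let $Y$ be the value of the union of the pieces that are not large. By (2), $\mathbb EY^2\le3\Phi^2$. By subadditivity and Cauchy–Schwarz, the expected value lost on $\mathcal O$ is at most $(2\tau+\sqrt{3\tau})\Phi$. For $k\ge k_0$ this is at most $\varepsilon\Phi$. ∎

## Appendix C: Lower Bound Proofs

*Proof of Lemma 4.* The three formulas agree where their domains overlap. Put $\nu=t^{\max(\min(x,q)+z-q,\,0)}$. The increment of $d\,\varphi_{c,d}$ in $x$ is $\nu$, and its increment in $z$ is $\nu\min(1,\frac{d-x}{d-q})$. Both are nonnegative and nonincreasing in each variable. This gives monotonicity and submodularity.

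The formulas show directly that $\varphi_{c,d}(x,0)=x/d$, and that $\varphi_{c,d}(x,z)=G_{c,d}(x+z)$ for $x\le q$. For $x>q$, Bernoulli's inequality gives $d-x\le(d-q)t^{x-q}$, with equality at $x=q+1=c$. ∎

*Proof of Theorem 3.* We first check that $f$ is monotone and submodular. Before the outer truncation, the marginal value of a friend of $v$ is a product of two factors. One is the increase in $y_v$. The other is the partial derivative in $y_v$ of the multilinear extension of a monotone submodular function. Both are nonnegative and nonincreasing in $T$. Truncation at a constant preserves monotonicity and submodularity.

Selecting $X^*$ and all the sets $D_v$ costs $k$ and has value $1-\delta$. So $\mathrm{OPT}=1-\delta$.

**Queries reveal nothing.** Let $f_0$ be defined like $f$, but with no hidden users or friends. Lemma 4 gives $f\ge f_0$. There is a constant $K$, independent of $m$ and $n$, with two properties:

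- If $|T_v|\ge K$, then $y_v=1-\delta$ under both functions, because $G_{c,d}(j)\to1$.
- If $T$ meets at least $K$ neighborhoods, then $f(T)=f_0(T)=1-\delta$, because each of them has $y_v\ge1/d$ and $G_{c',s}(j)\to1$.

So $f(T)\ne f_0(T)$ requires that $T$ meets fewer than $K$ neighborhoods. In addition, either more than $c'$ of them must belong to $X^*$, or some $T_v$ of size below $K$ must contain more than $c$ nodes of $D_v$. For fixed $T$, this has probability $O(m^{-c'-1}+n^{-c-1})$.

Take $m=\lceil n^{(c+1)/(c'+1)}\rceil$ and let $n\to\infty$. Since $N=mn$, for large enough $c'$ we have $N^{c+1-\eta}=o(n^{c+1})$. Fix the coins of the algorithm and run its first stage on $f_0$, obtaining a set $S$ of size at most $k$. With probability $1-o(1)$ over the hidden sets, all its queries have the same answers under $f$, and $S\cap X^*=\emptyset$.

**The value of $S$.** On this event, consider any $T\subseteq\mathcal N(S)$ with $|S|+|T|\le k$. By the choice of $d$,

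$$\mathbb E|I|\le\sum_{v\in S}G_{c,d}(|T_v|)\le\frac{\rho_c}{d+1}\sum_{v\in S}(|T_v|+1)\le\rho_cs.$$

Moreover, $G_{c',s}(j)\le c'/s+1-(1-\frac1{s-c'})^j$, and the right side is concave and increasing in $j$. By Jensen's inequality,

$$f(T)\le\mathbb E\,G_{c',s}(|I|)\le\frac{c'}s+1-\Big(1-\frac1{s-c'}\Big)^{\rho_cs}.$$

This tends to $1-e^{-\rho_c}$ as $s\to\infty$. Take $\delta$ small, $s$ any sufficiently large integer, and then $n$ large. The expected ratio on the random instance is below $1-e^{-\rho_c}+\varepsilon$, and hence it is below this value on some fixed instance. ∎
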